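# Stability of Hierarchical Global Asynchronous Federated Learning Is Undecidable Beyond Speed Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hierarchical Global Asynchronous Federated Learning (HGA-FL), regional sub-centers wait in a buffer of size $K$, and the server steps along twice the buffer mean minus the mean of a cache. We ask whether the timings of the sub-centers reveal if the method is stable, assuming that each has a constant compute time. For smooth strongly convex losses and small global steps, we show that stability depends on whether every sub-center gets at least half the average participation. This always holds when the ratio of the longest to the shortest compute time is below two. For every $K\ge2$ and every bound on that ratio above two, deciding stability is PSPACE-complete for integer times and undecidable for times in $\mathbb Z[\sqrt2]$. The reason is that the buffer alone can carry out any computation. Long-run participation need not even exist: the fraction of steps that include a given sub-center can oscillate forever between about $2/5$ and $1/2$.

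**Keywords:** Asynchronous Federated Learning, Buffered Aggregation, Participation, Undecidability

## 1. Introduction

Asynchronous federated learning hears from fast participants more often than from slow ones. Unequal weights change the objective that is minimized (Wang et al., 2020), so it matters how often each participant is heard. Fraboni et al. (2023) give a general theory in terms of aggregation weights, with sufficient conditions that use a window over which the weights repeat. Dutta et al. (2018) analyze the running time of a server that waits for the first $K$ workers under random compute times. Alahyane et al. (2026) treat asynchronous training as a stochastic queueing network.

HGA-FL (Xie et al., 2024) raises the stakes. Its server subtracts the cache mean, so a rarely heard sub-center receives a *negative* weight. Its authors observe that training times may be the same in every round while waiting times in the buffer still vary, and they handle this by assuming bounded staleness. We ask what these waiting times do. If compute times are constant, does the buffer settle down, and can one tell whether training will be stable?

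Undecidability is known for richer timed systems, including multiclass queueing networks with routes and priorities (Gamarnik and Katz, 2009) and timed automata with irrational constants (Miller, 2000). Here there is a single first-in, first-out buffer, and only the timings can be chosen. We borrow Miller's idea of storing counters as irrational rotations. We also use the first-arrival and inhibition gates of race logic (Madhavan et al., 2014; Smith, 2018). To our knowledge, neither the complexity of this buffer nor the existence of its participation shares was previously determined. Our contributions are as follows:

- We characterize small-step stability of HGA-FL by participation shares, for every local penalty and number of sub-center rounds, without bounding gradient diversity. Speed ratios below two are always stable.
- We prove that stability becomes PSPACE-complete, or undecidable, as soon as the speed ratio may exceed two. This holds for every $K\ge2$, whereas $K=1$ has a closed-form criterion.
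- We prove that shares can fail to exist, and that for integer times they are PSPACE-hard to approximate. These results concern only the schedule, so they apply to every method whose senders wait for a full buffer.

## 2. Framework and System Model

A *profile* consists of a buffer size $K\le M$, compute times $\tau_1,\dots,\tau_M>0$ and first upload times $s_1,\dots,s_M\ge0$. At global step $t$, the $K$ earliest pending uploads form the set $H_t$, with ties broken by index. The step occurs at the time $\hat T_t$ of the last of them. Each $j\in H_t$ then restarts and next uploads at time $\hat T_t+\tau_j$.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\rho$ | Speed ratio $\max_j\tau_j/\min_j\tau_j$ |
| $\nu_j(t,W)$ | Number of steps among $t,\dots,t+W-1$ that include $j$ |
| $\underline p_j$ | Lower share, $\liminf_{W\to\infty}\inf_t\nu_j(t,W)/(KW)$ |
| $\overline p_j$ | Upper share, $\limsup_{W\to\infty}\sup_t\nu_j(t,W)/(KW)$ |
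| $p_j$ | Share, when $\underline p_j=\overline p_j$ |
| $\eta,\ \alpha,\ R$ | Global step size, local penalty, sub-center rounds per upload |

### 2.1. Objective

Sub-center $j$ has $N_j$ clients and loss $F_j=\frac1{N_j}\sum_iF_{j,i}$ on $\mathbb R^d$. The global loss is $F=\frac1M\sum_jF_j$. Throughout, every $F_{j,i}$ is $L$-smooth and $\mu$-strongly convex, and $w^*$ minimizes $F$.

### 2.2. Sub-center Proximal Rounds

A sub-center that receives a model $y^0$ runs $R$ rounds of FedDyn (Acar et al., 2021). With bars denoting client averages,

$$
x_i^r=\arg\min_x\Big\{F_{j,i}(x)+\tfrac\alpha2\|x-y^{r-1}-\lambda_i^{r-1}\|^2\Big\},\qquad
\lambda_i^r=\lambda_i^{r-1}+y^{r-1}-x_i^r,\qquad
y^r=\bar x^r-\bar\lambda^r. \tag{1}
$$

These are Equations (3)–(6) of Xie et al. (2024), with $\alpha\lambda_i$ as the stored gradient. The duals start at zero and persist between jobs. The upload is $\Delta_j=y^0-y^R$. (That paper prints the opposite difference; we use the sign that makes the global step a descent step.)

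**Proposition 1** *Let $\alpha>0$ and $R\ge1$. Under repeated jobs from a fixed model $w$, the duals converge to a unique limit $\Lambda_j(w)$ and the uploads to a limit $G_j(w)$. Both maps are Lipschitz, $G_j$ vanishes at the minimizer of $F_j$, and*

$$
\langle G_j(w)-G_j(w'),w-w'\rangle\ge\frac{\mu\alpha}{4(L+\alpha)^2}\|w-w'\|^2. \tag{2}
$$

The proof is in Supplementary Material A.

### 2.3. Global Aggregation

All sub-centers start from $w^0$, and the caches $c_j$ start at zero. After substituting its offset variable, the HGA-FL update reads

$$
w^{t+1}=w^t-\eta\Big(\frac2K\sum_{j\in H_t}\Delta_j-\frac1M\sum_{j=1}^Mc_j\Big). \tag{3}
$$

For each $j\in H_t$, the server then sets $c_j\leftarrow\Delta_j$ and sends $w^{t+1}$.

## 3. Stability Analysis

### 3.1. Definition and Basic Properties

**Definition 1** *A profile is stable if, for all losses as above and all $\alpha>0$ and $R\ge1$, the iterates (3) are bounded from every $w^0$ whenever $\eta>0$ is small enough.*

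**Lemma 1** *Every profile satisfies $\underline p_j\ge1/(kM)$ for all $j$, where $k=\lfloor\rho\rfloor+1$.*

In particular, staleness is bounded in every profile.

### 3.2. Main Theorems and Analysis

**Theorem 1** *Fix a profile, $\alpha>0$ and $R\ge1$.*

*(a) If $\underline p_j\ge\frac1{2M}$ for all $j$, then for all small $\eta$,*

$$
\|w^t-w^*\|\le C_0(1-c\eta)^t+C\max_j\|\nabla F_j(w^*)\|,
$$

*with positive constants independent of $t$ and $\eta$. Hence the profile is stable.*

*(b) If $\overline p_j<\frac1{2M}$ for some $j$, there are one-dimensional strongly convex quadratic losses, all minimized at $0$, for which the iterates are unbounded for every $w^0\ne0$ and all small $\eta$.*

**Corollary 1** *Every profile with $\rho<2$ is stable. A profile with $K=1$ is stable exactly when $\max_j\tau_j$ is at most twice the harmonic mean of the compute times.*

The first claim follows from Lemma 1. For the second, nobody waits when $K=1$, so $p_j\propto1/\tau_j$. Lemma 1 and Theorem 1 are proved in Supplementary Material B. The next theorem shows that both cases of Corollary 1 lie at the limit of tractability.

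**Theorem 2** *Fix $K\ge2$ and $\varepsilon>0$, and consider profiles with $\rho\le2+\varepsilon$.*

*(a) For integer times, deciding stability is PSPACE-complete, even if the times are written in unary.*

*(b) There are a fixed $M$ and fixed compute times in $\mathbb Z[\sqrt2]$ for which stability is undecidable, given the first upload times in $\mathbb Z[\sqrt2]$.*

**Theorem 3** *Fix $K\ge2$ and $0<\varepsilon<1/20$, with no restriction on $\rho$.*

*(a) Some profile with times in $\mathbb Z[\sqrt2]$ has a sub-center $j$ with*

$$
\liminf_{T\to\infty}\frac{\nu_j(0,T)}T\le\frac25+\varepsilon,\qquad
\limsup_{T\to\infty}\frac{\nu_j(0,T)}T\ge\frac12-\varepsilon.
$$

*(b) For integer times, it is PSPACE-hard to distinguish $Kp_j\le\frac25+\varepsilon$ from $Kp_j\ge\frac12-\varepsilon$.*

**Remark:** The difficulty of deciding stability comes from the sign of the cache in (3), which gives sub-center $j$ the weight $2p_j-1/M$. The cache rule of CA²FL (Wang et al., 2023) gives weight $1/M$, and the proof of Theorem 1(a) then applies to every profile. The losses in Theorem 1(b) have unequal curvatures, so they fall outside the bounded-diversity assumption of Xie et al. (2024).

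## 4. Construction and Results

### 4.1. Construction Setting

**Units.** A *light unit* is one sub-center. A *heavy unit* is $K-1$ sub-centers with identical times. In our profiles, units upload at distinct times, and the uploads form consecutive pairs of one light and one heavy unit. Each pair fills the buffer, and both units restart at the later upload. Tie-breaking therefore plays no role.

We write times as $nP+u+\gamma x$. Here $P$ is a period, the integer $n$ is the *cycle*, $u$ is a position from a finite set, and $x$ is a bounded *offset* that carries data. The scale $\gamma>0$ is chosen last, so small that offsets affect only the order of uploads at the same position. An integer $D\ge3$ sets the basic delay.

**Lanes.** A *lane* with origin $u$, step $\theta\ne0$, integer delay $D'$ and increment $\delta$ consists of units of one weight with compute time $D'P+\theta+\gamma\delta$. Each job adds $D'$ to the cycle, $\theta$ to the position and $\delta$ to the offset. We will arrange that

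$$
\ell\theta=\operatorname{sgn}(\theta)P-\omega \tag{4}
$$

for an integer *length* $\ell\ge3$ and a small $\omega>0$, both depending on the lane. The lane's *sites* are $u,u+\theta,\dots,u+(\ell-1)\theta$. It has enough units for one to visit each site in each cycle.

By (4), a unit completing a lap reaches the origin early by $\omega$. It waits through the *return interval* $[u-\omega,u)$ and takes the offset of the first upload at $u$. This is how a value is written onto a lane.

**Helpers.** Two kinds of units stay at one site and supply partners. Each comes in $D$ copies, so that one uploads in every cycle.

- A *pacer* has compute time $DP$. It is always the later member of its pair, so its offset is a constant of our choice.
- A *follower* has compute time $DP-\gamma\Omega$, where $\Omega$ exceeds the spread of all non-follower offsets. It uploads first at its site and does not delay its partner.

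**Gates and Wires.** A *gate* has real parameters $v,\theta,\theta'$. It consists of two light lanes with delay $D$ and increment $0$, having origins $v-\theta$ and $v-\theta'$ and steps $\theta$ and $\theta'$. These origins are its *inputs*. The lanes meet at $v$, where we put a heavy pacer with offset $80$. Its *outputs* are $v$ and $v+\theta$.

A *wire* from an output $u$ to an input $u'$ of another gate is a heavy lane with origin $u$, step $u'-u$, any increment, and delay $D$, $D+1$ or $D+2$. Each input or output has at most one wire. An input without a wire has a heavy pacer, which supplies a constant. An output without a wire has a heavy follower. Every other site of these lanes has a follower of the opposite weight.

Table 2 shows the effect of distinct inputs $x,z<80$. Here $\operatorname{pass}(x,z)$ equals $x$ if $x<z$, and $80$ otherwise.

Table 2: Operation of a gate.

| Site | Uploads in order | Effect |
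|---|---|---|
| Each input | Returning light unit; wire or pacer | The light lanes take offsets $x$ and $z$ |
| $v$ | Returning wire or follower; earlier light unit; later light unit; pacer | The wire takes $\min(x,z)$, and the first light lane takes $\operatorname{pass}(x,z)$ |
| $v+\theta$ | Returning wire or follower; unit of the first light lane | The wire takes $\operatorname{pass}(x,z)$ |

A *circuit* is a finite system of gates and wires, together with one *control wire* that ends at a further site $o$.

**Switch.** The switch turns a signal into a change of participation. It has two light lanes, X and Y, with origins $o-\vartheta$ and $o-\frac32\vartheta$. They share a step $\vartheta>0$, a delay, and a length, which we write as $3\ell$. Their units are either *fast* (increment $-10$) or *slow* (increment $-7$), and can change lanes. Unless stated otherwise, every site of X and Y has a heavy pacer with offset $11$.

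At a *control site* $a$ of X, the pacer is replaced by a heavy lane unit with offset $2+3b$, where $b\in\{0,1\}$. The X unit arrives from a pacer, with offset $1$ if fast and $4$ if slow. The two leave with the larger offset.

A *station* at a control site $a$ makes three changes:

1. Remove the pacers of Y at $a\pm\vartheta/2$.
2. Put a heavy pacer with offset $0$ at $a$.
3. Replace the pacer at $a+\vartheta$ by a heavy follower.

The Y unit now waits from $a-\vartheta/2$ until $a$, and leaves with offset $0$ just before the X unit uploads. Both next upload at $a+\vartheta$. The earlier one leaves with the follower and continues on X. The later one waits for the pacer at $a+\frac32\vartheta$ and continues on Y. This requires that no other activity meets $[a-\vartheta/2,\,a+\frac32\vartheta]$.

At $a+\vartheta$, the Y unit has offset $-10$ if fast and $-7$ if slow. The X unit has offset $-8$ if it is fast and $b=0$, and at least $-5$ otherwise. We obtain the following rule.

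> **Station rule.** The units keep their lanes if $b=0$, the X unit is fast and the Y unit is slow. Otherwise they exchange lanes. At positions in $[a-\vartheta,a+2\vartheta)$, the unit entering on X uploads three times and the unit entering on Y uploads twice.

**Layout and Computation.** All these components share one buffer, so their waiting periods must be kept apart.

**Lemma 2** *For every circuit and $\varepsilon'>0$, there are rational gate parameters, rational $o,\vartheta,P$, and lane lengths, all independent of $D$, such that (4) holds with every $\omega<\vartheta/4$. Moreover, modulo $P$:*

1. *Sites coincide only where the definitions require it.*
2. *The closed return intervals are disjoint, and each contains no site other than its origin.*
3. *The interval $[o-2\vartheta,o+2\vartheta]$ meets no site or return interval of the circuit, except the site $o$.*
4. *The circuit has at most $\varepsilon'\ell$ sites, where $3\ell$ is the length of X and Y.*

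**Lemma 3** *Each of the following bit sequences can be delivered by a control wire, one bit per cycle, as the offset $2+3b_n$ or as $12+3b_n$. The circuit depends only on the machine, and every gate receives distinct, bounded inputs below $80$.*

*(a) For a polynomial-space Turing machine, an input, and any $D$ at least its space bound: a sequence that is identically $0$ if the input is rejected and eventually $1$ if it is accepted. All values are rational, with a fixed denominator.*

*(b) For a counter machine with a bit attached to each control state, and any initial counters: the bits of its successive states, each repeated for a fixed number of cycles. All values lie in $\mathbb Q(\sqrt2)$, with a fixed denominator.*

The proofs are in Supplementary Material C and D.

**Initialization.** These rules prescribe every upload from some cycle $n_0=O(D)$ onward. Offsets are bounded independently of $D$, because every lane is overwritten once per lap. Choose a moment in the next cycle when the planned buffer is empty. Create one unit for each job then in progress, and let its first upload be the planned end of that job. Initialize the switch as if all earlier bits had been $0$, with fast units on X and slow units on Y.

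The actual schedule equals the planned one, by induction over uploads. By Lemma 2, nothing intervenes between the members of a planned pair. That pair therefore restarts as planned, and its next uploads occur as planned.

### 4.2. Results and Analysis

**Proof of Theorem 2.** Give X and Y delay $2D$. Make $o$ a control site, served by the control wire, and put one station there. Lemma 2(3) permits this.

Let $h=3\ell$. A lap on X takes $h$ uploads and $2Dh+1$ cycles. A lap on Y takes $h-1$ uploads and $2D(h-1)+1$ cycles. If $b_n\equiv0$, no unit changes lanes, so the slow units have a mean interval between uploads, in cycles, of

$$
I_0=2D+\frac1{h-1}.
$$

If $b_n$ is eventually $1$, every switch unit eventually alternates between the lanes, and its mean interval is

$$
I_1=2D+\frac2{2h-1}<I_0.
$$

All other units have mean interval at most $D+3\le2D$. In both cases every unit's participation is eventually periodic.

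Suppose there are $Z$ global steps per cycle. A sub-center with mean interval $I$ has share $1/(KZI)$. This is at least $1/(2M)$ exactly when $I\le I^*:=2M/(KZ)$. We now place $I^*$ between $I_1$ and $I_0$.

So far there are $M_0=O(D)$ sub-centers and $Z_0=O(1)$ steps per cycle. In an unused interval of positions, add $m$ equally spaced idle sites, each with a light follower and a heavy pacer. At $m'$ of them, use $D+1$ in place of $D$. Then $M=M_0+K(mD+m')$ and $Z=Z_0+m$, so

$$
I^*=2D+\frac{2(E+m')}{Z_0+m},\qquad E=\frac{M_0}K-DZ_0=O(D).
$$

Take $m$ to be a large constant multiple of $D$. As $m'$ runs from $0$ to $m$, the value $I^*-2D$ moves from near $0$ to near $2$ in steps of $2/(Z_0+m)$. Since $h$ is fixed, some $m'$ gives $I_1<I^*<I_0$. By Theorem 1, the profile is unstable if $b_n\equiv0$ and stable if $b_n$ is eventually $1$.

All compute times lie between $(D-1)P$ and $(2D+1)P$. Hence $\rho\le2+\varepsilon$ once $D\ge1+3/\varepsilon$.

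For (a), apply Lemma 3(a) to a PSPACE-complete language. We may take $1/\gamma=O(D)$. After clearing denominators, the number of sub-centers and all times are polynomial in $D$. Initialization simulates only $O(D)$ cycles, so the reduction runs in polynomial time.

For membership, consider any integer profile. The pending upload times minus $\hat T_t$ are integers between $0$ and $\max_j\max(\tau_j,s_j)$, and they evolve deterministically. The schedule is thus eventually periodic. Its period and the participation counts over one period can be computed in polynomial space, and Theorem 1 then decides stability.

For (b), fix $D$ and a counter machine whose halting problem, as a function of its initial counters, is undecidable (Minsky, 1967). Make the halting state absorbing, attach bit $1$ to it alone, and apply Lemma 3(b). Only the first upload times depend on the input, and a fixed rescaling puts all times in $\mathbb Z[\sqrt2]$. The profile is stable exactly when the machine halts. ∎

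**Proof of Theorem 3.** We amplify the effect with many stations. Give X and Y delay $0$, so that the switch has one fast and one slow unit.

Add a heavy *carrier* lane with origin $o+\vartheta$, step $3\vartheta$, length $\ell$, delay $0$ and increment $0$. Its sites $a_k=o+(3k+1)\vartheta$, for $0\le k<\ell$, are sites of X. Remove the pacers there and at $o$. The carrier's return interval is free by Lemma 2(3).

Let the control wire deliver $12+3b_n$ at $o$. A fast unit on X takes this offset and writes $2+3b_n$ onto the carrier at $a_0$. Every later $a_k$ is then a control site.

Each circuit site, together with any return interval ending there, obstructs a station at no more than one $a_k$. By Lemma 2(4), we can place stations at an even number $S=(1-O(\varepsilon'))\ell$ of the sites $a_1,\dots,a_{\ell-2}$.

Suppose a lap begins with the fast unit on X.

- If $b_n=0$, it stays on X and reaches each control site with offset $1<2$. The carrier is never delayed, and the slow unit uploads $3\ell-S$ times.
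- If $b_n=1$, the X unit reaches each control site with offset at most $4<5$, so again the carrier is never delayed. The units exchange lanes at every station, and the slow unit uploads $3\ell-S/2$ times.

Since $S$ is even, the next lap also begins with the fast unit on X.

Each global step contains one light unit, so a cycle has $6\ell-S+O(\varepsilon'\ell)$ steps. The slow unit therefore appears in a fraction $\frac25+O(\varepsilon')$ of the steps when $b_n=0$, and $\frac12+O(\varepsilon')$ when $b_n=1$.

For small $\varepsilon'$, Lemma 3(a) now gives (b). For (a), apply Lemma 3(b) to a machine that repeatedly squares a counter, starting from $2$, and flips its bit after each squaring. Squaring $k$ takes $\Theta(k^2)$ steps, so the length of each run of equal bits, divided by the total length of all earlier runs, tends to infinity. The running fraction approaches the two values alternately. ∎

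## 5. Conclusion

For smooth strongly convex losses and small global steps, HGA-FL is stable whenever the speed ratio is below two. Arbitrarily close above two, no algorithm can decide stability from the timings, because a buffer of size two can already simulate any machine. Constant compute times and bounded staleness do not even guarantee that participation shares exist.

Our hard instances are worst-case constructions with many sub-centers, exact times and chosen first upload times. We make no claim about random timing noise. Whether hardness persists when all sub-centers begin their first job together remains open.

## Supplementary Material

### A. Proof of Proposition 1

Give tuples indexed by clients the averaged inner product, and identify vectors with constant tuples. Averaging is then an orthogonal projection. Put $z^r=y^r+\lambda^r$ and $u^r=z^{r-1}-z^r$. From (1), $\lambda_i^r=\nabla F_{j,i}(x_i^r)/\alpha$ for $r\ge1$, and

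$$
z^{r-1}=x^r+\lambda^r,\qquad z^r=\bar x^r+(\lambda^r-\bar\lambda^r),\qquad u^r=(x^r-\bar x^r)+\bar\lambda^r.
$$

Let $\delta$ denote the difference between two runs. Orthogonality gives the usual Douglas–Rachford identity (Lions and Mercier, 1979):

$$
\|\delta z^{r-1}\|^2-\|\delta z^r\|^2=\|\delta u^r\|^2+2\langle\delta x^r,\delta\lambda^r\rangle\ge0. \tag{5}
$$

Cocoercivity of the gradients gives $\|\delta\lambda^r\|\le\kappa\|\delta z^{r-1}\|$, where $\kappa=L/(L+\alpha)$. Since $\Delta=y^0-z^R+\lambda^R$,

$$
\|\delta\lambda^R\|\le\kappa\|\delta z^0\|\le\kappa\big(\|\delta y^0\|+\|\delta\lambda^0\|\big),\qquad
\|\delta\Delta\|\le3\big(\|\delta y^0\|+\|\delta\lambda^0\|\big). \tag{6}
$$

Thus $\lambda^0\mapsto\lambda^R$ is a contraction, and $\Lambda_j$ and $G_j$ exist and are Lipschitz. At the minimizer $w$ of $F_j$, the duals $\lambda_i=\nabla F_{j,i}(w)/\alpha$ are stationary and give $\Delta=0$.

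Now compare two runs that each have $\lambda^0=\lambda^R=\Lambda_j$. Then $\delta G=\delta z^0-\delta z^R$, and summing (5) gives

$$
\langle\delta z^0,\delta G\rangle\ge\tfrac12\|\delta G\|^2+\tfrac12\|\delta u^R\|^2+\langle\delta x^1,\delta\lambda^1\rangle.
$$

Because $\delta G$ is a constant tuple,

$$
\langle\delta\Lambda,\delta G\rangle=\langle\delta u^R,\delta G\rangle\le\tfrac12\|\delta G\|^2+\tfrac12\|\delta u^R\|^2.
$$

Subtracting gives $\langle\delta w,\delta G\rangle\ge\frac\mu\alpha\|\delta x^1\|^2$. Finally, $\|\delta w\|\le2\|\delta z^0\|\le2(1+L/\alpha)\|\delta x^1\|$, which proves (2). ∎

### B. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Since $\hat T_t\to\infty$, every sub-center participates infinitely often. Let $t<t'$ be consecutive steps containing $j$. If $i$ participates at steps $t\le t_0<\dots<t_k$, then

$$
\hat T_{t_k}\ge\hat T_t+k\tau_i>\hat T_t+\tau_j,
$$

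so $t_k\ge t'$. Hence $i$ appears at most $k$ times in $[t,t')$. It follows that $\nu_i\le k\nu_j+O(1)$ uniformly over windows. Summing over $i$ gives $KW\le kM\nu_j+O(1)$. ∎

**Theorem 1.** We use a standard averaging argument. Translate so that $w^*=0$, and put $\sigma=\max_j\|G_j(0)\|$. Proposition 1 and strong convexity give $\sigma\le C\max_j\|\nabla F_j(0)\|$. Constants below do not depend on $t$ or $\eta$.

Before step $t$, let $y_j$ and $\lambda_j$ be the model and duals with which $j$ began its current job. With $\beta=(1-\kappa)/6$, define

$$
e_j=\|y_j-w^t\|+\beta\|\lambda_j-\Lambda_j(w^t)\|+\beta^2\|c_j-G_j(w^t)\|,
$$

and set $E_t=\max_je_j$ and $U_t=\|w^t\|+E_t+\sigma$. By (3) and (6),

$$
w^{t+1}-w^t=-\eta\sum_j\Big(\frac2K\mathbf 1_{j\in H_t}-\frac1M\Big)G_j(w^t)+O(\eta E_t)=O(\eta U_t).
$$

If the global model did not move, (6) shows that participation would multiply $e_j$ by at most $\kappa'=\kappa+3\beta<1$. The other errors would be unchanged. The actual movement adds $O(\eta U_t)$ to each error, so $U_{t+1}\le(1+C\eta)U_t$.

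By Lemma 1, fix $W$ so large that every window of $W$ steps includes every sub-center. Then

$$
E_{t+W}\le\kappa'E_t+C\eta U_t,\qquad
\|w^{t+W}-w^t+\eta W\Phi_t(w^t)\|\le C\eta E_t+C\eta^2U_t, \tag{7}
$$

where $\Phi_t=\sum_jq_jG_j$ and $q_j=2\nu_j(t,W)/(KW)-1/M$. These weights satisfy $\sum_jq_j=1$ and $\sum_j|q_j|\le3$.

(a) By taking $W$ large, we can make the negative parts of all $q_j$ arbitrarily small, uniformly in $t$. By Proposition 1, $\Phi_t$ is then uniformly Lipschitz and strongly monotone, with $\|\Phi_t(0)\|\le3\sigma$. For small $\eta$,

$$
\|w-\eta W\Phi_t(w)\|\le(1-c\eta)\|w\|+C\eta\sigma.
$$

Let $A=2C/(1-\kappa')$ and $V_t=\|w^t\|+A\eta E_t$. Then (7) gives $V_{t+W}\le(1-c\eta/2)V_t+C'\eta\sigma$. Iterating proves the bound at multiples of $W$. Within a window the model moves by $O(\eta U_t)=O(V_t+\sigma)$, which covers the remaining steps.

(b) Give every client of sub-center $k$ the loss $\frac12\alpha a_kw^2$. Solving (1) at the dual fixed point yields

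$$
G_k(w)=\frac{(1+a_k)^R-1}{(1+a_k)^R-a_k}\,w.
$$

The coefficient equals $1$ at $a_k=1$ and tends to $0$ as $a_k\to0$. For large $W$, the weight $q_j$ is negative and bounded away from zero. Take $a_j=1$ and all other $a_k>0$ small. Then $|w-\eta W\Phi_t(w)|\ge(1+c\eta)|w|$, and $\sigma=0$.

With $A$ as above and $V_t=|w^t|-A\eta E_t$, (7) gives $V_{t+W}\ge(1+c\eta/2)V_t$ for small $\eta$. Since $E_0=O(|w^0|)$, we have $V_0>0$. The iterates are therefore unbounded. ∎

### C. Proof of Lemma 2

**Generic positions.** Choose the gate parameters and $o$ algebraically independent over $\mathbb Q$. Extend each circuit lane to a two-sided arithmetic progression. Two points then coincide only if they agree as linear forms in the parameters.

The two progressions of a gate meet only at $v$, and different gates use different parameters. A point $(1-k)u+ku'$ of a wire with $k\ne0,1$ involves the parameters of both ends. It determines $\{u,u'\}$, because each end has coefficient $1$ on its own base parameter ($v$ or $o$). It therefore belongs to no other progression. So the only intersections are the prescribed ones.

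For the same reason, the steps $\theta_e$ of the circuit lanes are pairwise non-proportional linear forms.

The union of the progressions is locally finite. Choose $\vartheta>0$, transcendental over the other parameters, so small that $o$ is the only point of the union in $[o-3\vartheta,o+3\vartheta]$ and

$$
\vartheta\sum_e|\theta_e|^{-1}\le\varepsilon'/4.
$$

Add the progression $o+\frac\vartheta2\mathbb Z$, which meets the others only at $o$. Let $B$ be a bounded interval containing the $3\vartheta$-neighborhoods of $o$ and of all origins. Let $g\le\vartheta/2$ be the least distance between distinct points of the union in $B$.

**Closing the lanes.** The numbers $1/\theta_e$ and $1/(3\vartheta)$ are linearly independent over $\mathbb Q$, since as rational functions they have poles on distinct hyperplanes. Kronecker's theorem states that, for rationally independent $\xi_1,\dots,\xi_k$, every tail of the ray $P\mapsto(P\xi_1,\dots,P\xi_k)$ is dense modulo $1$.

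Consequently, for an unbounded open set of $P$, (4) holds with $0<\omega<g/3$ for all the steps $\theta_e$ and for $3\vartheta$. Choose a large such $P$, avoiding the countably many values for which two distinct points of the union are congruent. This gives (1). The circuit has $(1+o(1))P\sum_e|\theta_e|^{-1}$ sites and $\ell=(1+o(1))P/(3\vartheta)$, which gives (4).

Index each lane's progression from its origin. By Equation (4), a site that falls in $B$ modulo $P$ is either a point of nonnegative index, or a point of negative index shifted left by that lane's $\omega$. Since all shifts are below $g/3$, a site in a closed return interval must come from the origin of that interval. That point has index $0$, $1$ or $2$ on every lane through it, so it is not shifted. Distinct origins are at least $g$ apart, so (2) follows. The same reasoning at $o$ proves (3).

**Rational parameters.** Keep the lane lengths fixed. The prescribed coincidences are identities, and the remaining requirements are finitely many strict inequalities. They persist under a small perturbation to rational values. ∎

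### D. Proof of Lemma 3

**Programs.** A *program* is a finite composition of constants, additions of constants, and selections. The selection $\operatorname{sel}(x,z;y,y')$ returns $y$ if $x<z$ and $y'$ if $x>z$. Our programs keep all values in $(-20,20)$ and never compare equal numbers. With $\pi=\operatorname{pass}-40$,

$$
\operatorname{sel}(x,z;y,y')=40+\min\big\{\pi(y,\pi(z,x)),\ \pi(y',\pi(x,z))\big\}.
$$

Indeed, if $x<z$, then $\pi(z,x)=40$ and $\pi(x,z)<-20$, so the two entries are $y-40$ and $40$. The other case is symmetric. All gate inputs are distinct and lie in $(-60,40]$.

Wires add constants, and a gate with second input $60$ copies its first input to both outputs. Thus every program has a circuit.

A gate followed by a wire of delay $D$ takes $2D$ or $3D$ cycles, depending on the output used. Copying gates can therefore add any latency $kD$ with $k\ge2$. We use them to synchronize the inputs of each gate and to give all paths through the program the same latency $Q=JD$, where $J$ is independent of $D$. Feeding the outputs back, with one or two extra cycles on the appropriate wires, realizes

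$$
\xi_n=f(\xi_{n-Q},\xi_{n-Q-1},\xi_{n-Q-2})
$$

for any program $f$ on vectors $\xi$. One more selection produces the control offset. Finite alphabets are encoded as rationals in $(0,1)$ and tested against midpoints, so any function on a finite alphabet is a program.

**(a)** Write each configuration as a row of $Q+1$ symbols, beginning with a separator, with the machine's state attached to the scanned cell. Concatenate successive rows. Each symbol is a fixed function of those $Q$, $Q+1$ and $Q+2$ places earlier.

Represent the accepting state by a symbol $\top$, and let the function return $\top$ whenever an argument is $\top$. Put $b_n=1$ exactly when $\xi_n=\top$. If the input is rejected, $\top$ never appears. Otherwise all sufficiently late symbols are $\top$, since every large integer is a nonnegative integer combination of $Q$ and $Q+1$.

**(b)** Use $\xi_n=f(\xi_{n-Q})$ with $Q$ identical initial vectors, so that each machine step lasts $Q$ cycles. For $k\in\mathbb Z$, let $r_k\in(-\frac12,\frac12)$ be congruent to $k\sqrt2$ modulo $1$. These numbers are distinct. Store a counter value $k\ge0$ as $r_k$. To increment or decrement, add $\pm(\sqrt2-1)$, compare with $\pm\frac12$, and correct by $\mp1$ if needed.

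To test for zero without ties, also store $r_{-m}$ and the values $y^-<0<y^+$ nearest to zero among $r_{-1},\dots,r_{-m}$. Start with $m=24(k_0+1)$, where $k_0$ is the largest initial counter. At every machine step, advance $m$ by $24$, updating $y^\pm$ by selections. Then $m\ge24k$ for every current counter value $k$.

Successive continued-fraction denominators of $\sqrt2$ have ratio below $3$. So there is a reduced fraction $p/q$ with $m/3<q\le m$ and $|\sqrt2-p/q|<q^{-2}$. Modulo $1$, each multiple of $1/q$ is at distance less than $1/q$ from one of $r_{-1},\dots,r_{-q}$. Applying this to $\pm1/q$ gives

$$
|y^\pm|<2/q<6/m.
$$

For a counter value $k\ge1$, let $p'$ be the integer nearest to $k\sqrt2$. Then

$$
|r_k|=\frac{|2k^2-p'^2|}{k\sqrt2+p'}\ge\frac1{4k}\ge\frac6m.
$$

Hence $k=0$ exactly when $y^-<r_k<y^+$. These comparisons never tie, because $y^\pm$ have negative indices and $k\ge0$. The updates of $y^\pm$ also compare values with distinct indices. One machine step is therefore a program of the required kind. ∎
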